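# Loss of causality in Wiener filters computed from a finite band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectra are measured over a finite range of frequencies, but the causal Wiener filter depends on all of them. A recent method for scale-free noise computes the filter from an $n\times n$ Toeplitz system, omits the unmeasured frequencies, and requires $n\ll\sqrt R$, where $R$ is the ratio of the band edges. We determine what the method computes for larger $n$. We work in the wide-band limit, with fixed data whose transformed observation spectrum is bounded above and below. On a band centred at the frequency scale of the basis, the filter converges to the causal Wiener filter whenever $1\ll n\ll R$. For $n$ of order $R$ it converges to an optimal filter that looks ahead by an explicit amount, and for $n\gg R$ to the acausal filter. We also classify the limits for arbitrary missing sets of vanishing measure. Finally, under a smoothness and a nondegeneracy condition, the true excess error passes from zero to infinity at $n=\frac14\sqrt R\,(\ln R+\ln\ln R)+O(\sqrt R)$. This transition is invisible on the band.

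---

**Introduction.** Kryhin, Mouzykantskii and Sudhir [1] compute the causal Wiener filter for scale-free noise without spectral factorization. They remove the power laws by a transformation of the data, expand the filter in $n$ causal basis functions, and solve a Toeplitz system. When the spectra are known only for $\omega_m\le|\omega|\le\omega_M$, the integrals defining the system are restricted to this band. A perturbation bound then leads to the rule $n\ll\sqrt R$, where $R=\omega_M/\omega_m$.

We ask what the method computes when this rule is broken. Every basis function is causal. However, causal functions are dense in $L^2$ of a finite band [2,3], so for a fixed band the filter tends there to the *acausal* Wiener filter as $n\to\infty$. Causality must be lost somewhere between these two regimes.

We show that it is lost gradually, at $n$ of order $R$. A missing high-frequency range turns the filter into a fixed-lag smoother, whose lag we compute. A general missing set acts through one analytic function that does not depend on the data. We then find the much smaller size at which the true error diverges.

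The closest earlier results concern polynomials on arcs. For a fixed set of arcs, their asymptotics go back to Rosenblatt and Widom [4,5]. Slepian found the eigenvalue asymptotics for a flat spectrum with one gap [6], and the resulting ill-conditioning is familiar from Fourier extension [7]. Krasovsky obtained asymptotics that remain valid as a single gap closes, for analytic weights [8]. Bounds on the norms of extremal polynomials on general sets appear in [9,10]. Theorem 1 below allows arbitrary measurable sets of nearly full measure and merely measurable spectra. Theorem 2 controls the polynomial itself, with a constant independent of both the degree and the number of gaps. To our knowledge, the look-ahead, its classification and the threshold for the true error are new.

**The truncated filter as a least-squares fit.** A signal $x$ of finite variance is estimated from an observation $y$. The error of a filter $h$ is

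$$
V[h]=\int\Big(S_{xx}+|h|^2S_{yy}-2\operatorname{Re}(\bar hS_{xy})\Big)\frac{d\omega}{2\pi}. \tag{1}
$$

We call the data *admissible* if $S_{xy}\in L^2(\mathbb R)$ and $S_{yy}$ is measurable and bounded above and below by positive constants. Theorem 2 of [1] brings scale-free data to this form without changing $V$. Frequencies are measured in units of the scale $\omega_0$ of the basis. The data and $\omega_0$ stay fixed in all limits, and the spectra are taken to be exact where they are measured.

Put $z=e^{iu}=(1+i\omega)/(1-i\omega)$. We represent a filter $h(\omega)$ by the function $(1-i\omega)h(\omega)/\sqrt2$ on the unit circle $\mathbb T$, and denote both by the same letter. Causal filters then form the Hardy space $H^2$. The first $n$ basis functions of [1] span the space $\mathcal P_n$ of polynomials of degree less than $n$.

Let $m$ be normalized arc length, $\|\cdot\|$ the norm of $L^2(m)$, and $\|f\|_E=\|1_Ef\|$. Let $P_+$ be the projection onto $H^2$, and $P_-=1-P_+$. Write $w(z)=S_{yy}(\omega)$, let $D$ be the outer function with $|D|^2=w$ and $D(0)>0$, and let $a$ represent the acausal filter $S_{xy}/S_{yy}$. Completing the square gives

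$$
V[h]=V[a]+\|D(a-h)\|^2 .
$$

The causal Wiener filter is therefore

$$
h_*=a-r/D,\qquad r=P_-(Da). \tag{2}
$$

Let $E\subset\mathbb T$ be the set of measured frequencies. The truncated Toeplitz system of [1], with all integrals restricted to $E$, consists of the normal equations for

$$
h^{(n)}=\operatorname*{arg\,min}_{p\in\mathcal P_n}\|D(a-p)\|_E . \tag{3}
$$

We call $V[h^{(n)}]$ the *true error*. The *apparent error* $V_E[h^{(n)}]$ is the integral (1) over the measured frequencies only.

**Arbitrary missing frequencies.** Let $\varphi_n=\kappa_nz^n+\cdots$, with $\kappa_n>0$, be the orthonormal polynomials of the measure $1_E\,dm$. Put

$$
\psi_n(z)=z^n\overline{\varphi_n(1/\bar z)},\qquad \theta_n=1/\psi_n .
$$

These functions depend on $E$ and $n$, but not on the spectra.

**Theorem 1.** *Consider a sequence of pairs $(E,n)$, with $E$ measurable, $m(E)\to1$ and $n\to\infty$. Along a subsequence, $\theta_n$ converges locally uniformly in the unit disc to an analytic function $b$. It satisfies $|b|\le1$ and $b(0)\ge0$, and it either has no zeros or vanishes identically.*

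*Whenever $\theta_n\to b$ in this sense, the following hold for all admissible data:*

$$
1_Eh^{(n)}\to h_b:=a-\frac{\bar b\,P_-(bDa)}{D}\quad\text{weakly in }L^2, \tag{4}
$$

$$
V_E[h^{(n)}]\to V[a]+\|P_-(bDa)\|^2 . \tag{5}
$$

*The convergence in (4) is in norm if $b$ is inner or $b\equiv0$.*

We call $b$ the *look-ahead function*. The cases $b\equiv1$ and $b\equiv0$ give the causal and acausal filters. If $b$ is inner, meaning that $|b|=1$ almost everywhere on $\mathbb T$, then

$$
h_b=\frac{P_+(bDa)}{bD}.
$$

This is the best filter $h$ for which $bh$ is causal. The proof is in Supplemental Information A and B.

**The look-ahead function.** To compute $b$, let $E\ne\mathbb T$ be a finite union of closed arcs of positive length. Let $g$ be the Green function of the complement of $E$ in the Riemann sphere, with pole at infinity. Let $\rho\,dm$ be the equilibrium measure of $E$, and define its entropy by

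$$
K(E)=\int_E\rho\ln\rho\,dm .
$$

Let $b_{n,E}$ be the analytic function in the disc with $|b_{n,E}|=e^{-ng}$ and $b_{n,E}(0)>0$.

**Theorem 2.** *For every such $E$ and every $n\ge0$,*

$$
\|\theta_n-b_{n,E}\|\le6\sqrt{K(E)} . \tag{6}
$$

The proof, in Supplemental Information C, applies the maximum principle both to the polynomial and to its Cauchy transform. We also show there that $m(E)\to1$ alone does not make the left side of (6) tend to zero.

For finitely many narrow gaps the entropy is small, and their effects multiply.

**Theorem 3.** *Fix distinct points $\zeta_1,\dots,\zeta_N\in\mathbb T$. Let $E$ be the circle with an open arc of half-width $\delta_l\ge0$ removed around each $\zeta_l$. Suppose that $n\to\infty$, $\delta_l\to0$ and $n\delta_l^2/8\to\nu_l\in[0,\infty]$. Then the look-ahead function is*

$$
b(z)=\exp\Big(-\sum_l\nu_l\frac{\zeta_l+z}{\zeta_l-z}\Big), \tag{7}
$$

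*with $b\equiv0$ if some $\nu_l$ is infinite.*

*Moreover, every function $b$ with the properties listed in Theorem 1 is the look-ahead function of some sequence with $m(E)\to1$ and $n\to\infty$.*

The proof is in Supplemental Information D. Theorems 1 and 3 together classify the limits. For example, a constant $b\in(0,1)$ can occur, and it gives the mixture $b^2h_*+(1-b^2)a$.

**Look-ahead from a finite band.** The band $\omega_m\le|\omega|\le\omega_M$ has a gap of half-width $2\arctan\omega_m$ at $z=1$. It has a second gap, of half-width $2\arctan(1/\omega_M)$, at $z=-1$. Since $(1-z)/(1+z)=-i\omega$, Theorems 1 and 3 give the following.

**Theorem 4.** *Let the data be admissible. Let $n\to\infty$, $\omega_M\to\infty$ and $\omega_m\to0$, with $\omega_m=0$ allowed, and suppose that*

$$
\frac{n}{2\omega_M^2}\to\tau,\qquad \frac{n\omega_m^2}{2}\to\lambda .
$$

*If $\tau$ and $\lambda$ are finite, then $\|h^{(n)}-h_{\tau,\lambda}\|_E\to0$. Here $h_{\tau,\lambda}$ minimizes $V$ among the square-integrable filters $h$ for which*

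$$
e^{i(\tau\omega-\lambda/\omega)}\,h(\omega)
$$

*is causal. If $\tau$ or $\lambda$ is infinite, then $\|h^{(n)}-a\|_E\to0$.*

For $\lambda=0$, the constraint says that the impulse response vanishes for $t<-\tau$. The limit is then the fixed-lag smoother, which uses observations up to a time $\tau$ in the future. In physical units the lag is $n\omega_0/(2\omega_M^2)$. The low-frequency gap produces the same effect in the variable $-1/\omega$.

For the centred band $\omega_m\omega_M=1$ recommended in [1], both $\tau$ and $\lambda$ equal $\lim n/(2R)$. On the band, the method is thus consistent throughout $1\ll n\ll R$. The example below shows that this range cannot be enlarged.

**True error of the truncated filter.** Each $h^{(n)}$ is causal, so its true error is at least $V[h_*]$. Any gain on the band is paid for outside it. We now compute the excess

$$
\Delta=V[h^{(n)}]-V[h_*]=\|D(h^{(n)}-h_*)\|^2 .
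$$

Call admissible data *regular* if the Fourier coefficients of $w$ and $a$ satisfy $\sum_k|k|^{2\beta}(|w_k|^2+|a_k|^2)<\infty$ for some $\beta>\frac12$. Lipschitz functions on the circle qualify. So do functions that are smooth apart from cusps of the type $|u|^\epsilon$, $\epsilon>0$, which corrections to a power law produce at $z=\pm1$. For regular data $r$ is continuous, and we put

$$
\Lambda=|r(1)|^2+|r(-1)|^2 .
$$

By (2), $\Lambda$ measures the difference between the causal and acausal filters at zero and infinite frequency.

**Theorem 5.** *Let the data be regular, let $\omega_m=1/\omega_M=R^{-1/2}$, and let $n,R\to\infty$.*

*(i) If $n/\sqrt R\to0$, then*

$$
\Delta=\Delta_n^0+(\Lambda+o(1))\frac{4n}{\pi^2R},
$$

*where $\Delta_n^0$ is the excess error of the size-$n$ filter computed from complete data.*

*(ii) If $n/\sqrt R\to\infty$ and $n/R\to0$, then*

$$
\Delta=(\Lambda+o(1))\,\frac{e^{2n/\sqrt R}}{2\sqrt{\pi n}\,R^{1/4}} . \tag{8}
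$$

*(iii) Suppose that $\Lambda>0$, and put*

$$
n_c=\tfrac14\sqrt R\,(\ln R+\ln\ln R).
$$

*If $(n-n_c)/\sqrt R\to\xi\in[-\infty,\infty]$, then $\Delta\to\Lambda e^{2\xi}/\sqrt\pi$.*

The proof is in Supplemental Information E and F. The matrix perturbation bound of [1] corresponds to a cost of order $n^2/R$, and part (i) replaces it by an asymptotic law of order $n/R$. Part (iii) gives a necessary and sufficient condition for $\Delta\to0$. The location of the threshold, to order $\sqrt R$, is the same for all regular data with $\Lambda>0$.

**A Lorentzian signal in white noise.** As an illustration, take $S_{xy}=S_{xx}=(\sigma^2-1)/(1+\omega^2)$ and $S_{yy}=1+S_{xx}$, with $\sigma>1$. Then $D=(\sigma-i\omega)/(1-i\omega)$, and $Da$ represents

$$
\frac{S_{xy}}{\bar D}=(\sigma-1)\Big(\frac1{1-i\omega}+\frac1{\sigma+i\omega}\Big).
$$

The anticausal part of $bDa$ comes from the pole at $\omega=i\sigma$. For the centred band with $n/R\to t$, Eq. (5) becomes

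$$
V_E[h^{(n)}]\to\frac{\sigma^2-1}{2\sigma}+\frac{(\sigma-1)^2}{2\sigma}\,e^{-t(\sigma+1/\sigma)} .
$$

At $t=0$ this is the causal optimum $\sigma-1$. For every $t>0$ it is smaller, so the filter does not converge to $h_*$ on the band.

Here $\Lambda=\frac12(\sigma-1)^2(1+\sigma^{-2})>0$. For $R=10^6$ the threshold is $n_c\approx4100$. At $n=10^4$ the look-ahead parameter $n/(2R)$ is only $0.005$, while the leading term of (8) is already about $4\times10^4\,\Lambda$.

**Conclusion.** For regular data with $\Lambda>0$ on a wide centred band, the truncated filter passes through four regimes as $n$ grows.

1. Below $n_c$, it approximates the causal Wiener filter.
2. Between $n_c$ and $R$, it still does so on the band, but its true error diverges.
3. For $n$ of order $R$, it approximates on the band an optimal filter with finite look-ahead.
4. For $n\gg R$, it approximates the acausal filter on the band.

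The apparent error decreases with $n$ throughout, so minimizing it cannot select a safe size.

The cause is that omitting a frequency sets the observation spectrum to zero there. Suppose instead that $w$ is continued across the gaps by a function $\tilde w$ with the same positive bounds, while $S_{xy}$ is still set to zero. The Toeplitz matrices then have uniformly bounded inverses, and $P_+(1_Ewa-\tilde wh_*)\to0$. The modified filter therefore converges to $h_*$ whenever $n\to\infty$ and $m(E)\to1$.

---

# Supplemental Information

## A. Polynomials on a set of nearly full measure

Write $\mu=1-m(E)$. We use the following standard facts [11, Secs. 1.5 and 1.7].

- The polynomial $\psi_n$ has no zeros in the closed disc, and $\psi_n(0)=\kappa_n$.
- If $\deg p\le n$, then $\langle p,\psi_n\rangle_E=p(0)/\kappa_n$.
- The Bernstein–Szegő identity gives $\|\theta_n\|^2=m(E)$.
- The Szegő recursion gives $\kappa_n^2/\kappa_{n+1}^2=1-|\langle z\varphi_n,\psi_n\rangle_E|^2$.

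In particular, for $n\le n'$,

$$
\|\psi_{n'}-\psi_n\|_E^2=2-\frac{2\kappa_n}{\kappa_{n'}},\qquad
\|\psi_n-1\|_E^2=\|\theta_n-1\|^2\le2-\frac2{\kappa_n}. \tag{A1}
$$

The first lemma is in the spirit of the proofs of Rakhmanov's theorem [12].

**Lemma A.1.** *For every $E$ of positive measure and every $n$,*

$$
\|1_E\psi_n-\bar\theta_n\|=\sqrt\mu,\qquad \big\||\psi_n|-1\big\|_E\le\sqrt\mu,\qquad \big\||\theta_n|-1\big\|\le\sqrt{2\mu},
$$

*and $\|\psi_{n+1}-\psi_n\|_E\le4\sqrt\mu$.*

*Proof.* The square of the first norm is $1+m(E)-2m(E)=\mu$. On $E$ we have $|\psi_n-\bar\theta_n|=\big||\psi_n|-|\psi_n|^{-1}\big|$, which dominates both $\big||\psi_n|-1\big|$ and $\big||\theta_n|-1\big|$. Off $E$, use $(|\theta_n|-1)^2\le|\theta_n|^2+1$. This gives the next two bounds.

The function $z\varphi_n/\psi_n$ is inner and has mean zero. Hence

$$
|\langle z\varphi_n,\psi_n\rangle_E|
=\Big|\int\frac{z\varphi_n}{\psi_n}\big(1_E|\psi_n|^2-1\big)\,dm\Big|
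\le2\,\big\|1_E|\psi_n|-1\big\|\le2\sqrt{2\mu}.
$$

The recursion and (A1) now give $\|\psi_{n+1}-\psi_n\|_E^2\le16\mu$. ∎

The second lemma compares $h^{(n)}$ with an explicit polynomial. It uses the hypercircle idea of [13], in which a trial solution is paired with a trial residual.

**Lemma A.2.** *Let $A$ be a trigonometric polynomial and let $q,\tilde q$ be polynomials, all of degree at most $L<n/2$. Put*

$$
\psi^-=\psi_{n-L},\qquad \psi^+=\psi_{n+2L},\qquad \tilde r=P_-(A/\psi^-),\qquad p=q\,(A-\psi^-\tilde r).
$$

*Then $p\in\mathcal P_n$. With $\mathcal N(F)=\|F\|+\sqrt\mu\,\|F\|_\infty$,*

$$
\|D(h^{(n)}-p)\|_E\le\|Da-DqA\|+\|\tilde r\|_\infty\Big(\|\psi^+-\psi^-\|_E+\mathcal N(Dq-1)+\mathcal N(\tilde q/D-1)\Big). \tag{A2}
$$

*Proof.* The function $\tilde r$ is a combination of $z^{-1},\dots,z^{-L}$. The trigonometric polynomial $A-\psi^-\tilde r$ equals $\psi^-P_+(A/\psi^-)$, so it is analytic. Its degree is at most $n-L-1$, and hence $p\in\mathcal P_n$.

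Put $f=\overline{\tilde q}\,\tilde r\,\psi^+/w$. For $0\le j<n$, the polynomial $\tilde q\,\overline{\tilde r}\,z^j$ vanishes at zero and has degree less than $n+2L$. It is therefore orthogonal to $\psi^+$ on $E$. This says that $f$ is orthogonal to $\mathcal P_n$ in $L^2(E,w\,dm)$.

Consequently $h^{(n)}-p$ is the orthogonal projection of $a-p-f$ onto $\mathcal P_n$ in that space. Moreover,

$$
D(a-p-f)=Da-DqA+\tilde r\,\big(Dq\,\psi^--\overline{(\tilde q/D)}\,\psi^+\big).
$$

Lemma A.1 gives $\|F\psi^\pm\|_E\le\mathcal N(F)$ for bounded $F$, and (A2) follows. ∎

## B. Proof of Theorem 1

The functions $\theta_n$ lie in the unit ball of $H^2$, where weak convergence is equivalent to locally uniform convergence. A convergent subsequence therefore exists. Since $|\theta_n|\to1$ in $L^2$, the Poisson formula gives $|b|\le1$. Hurwitz's theorem gives the statement about zeros, and $\theta_n(0)>0$ gives $b(0)\ge0$.

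Suppose that $\theta_n\to b$, and first assume that $A=Da$ is a trigonometric polynomial. Given $\epsilon>0$, choose polynomials with $\|Dq-1\|<\epsilon$ and $\|\tilde q/D-1\|<\epsilon$. This is possible because $D$ and $1/D$ are bounded and analytic. Fix a bound $L$ for the degrees of $A,q,\tilde q$.

By Lemma A.1, the functions $1_E\psi^\pm$ and $\bar\theta_{n-L}$ all differ from $\bar\theta_n$ by $o(1)$ in $L^2$. Thus $\tilde r\to P_-(bA)$ coefficientwise. The convergence is uniform, because the number of coefficients is fixed. Now combine (A2) with

$$
D(a-p)=A(1-Dq)+Dq\,\psi^-\tilde r .
$$

The result is

$$
\limsup\big\|1_ED(a-h^{(n)})-\bar\theta_nP_-(bA)\big\|\le C_A\,\epsilon,
$$

where $C_A$ depends only on $A$. The left side does not involve $\epsilon$, so it is zero.

Since $\theta_n\to b$ weakly and $|\theta_n|\to1$ in norm, we obtain

$$
1_ED(a-h^{(n)})\to\bar b\,P_-(bDa)\ \text{ weakly},\qquad
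\|D(a-h^{(n)})\|_E\to\|P_-(bDa)\| . \tag{B1}
$$

The maps $Da\mapsto1_ED(a-h^{(n)})$ and $Da\mapsto P_-(bDa)$ are linear contractions on $L^2$. By density, (B1) holds for every $a\in L^2$. This proves (4) and (5).

If $b$ is inner or zero, the limit of the norms in (B1) equals the norm of the weak limit. The convergence is then strong. ∎

## C. Proof of Theorem 2

Write $\psi=\psi_n$, $b=b_{n,E}$, $K=K(E)$ and $F=\psi b$. Let $\Omega$ be the complement of $E$ in the sphere, and let $\chi_\zeta$ be its harmonic measure at $\zeta$.

Reflection in $\mathbb T$ gives $\chi_0=\chi_\infty=\rho\,dm$. The mean value property in the disc then gives

$$
\int_{\mathbb T\setminus E}\chi_\zeta\,dm(\zeta)=(\rho-1)\,1_E\,dm . \tag{C1}
$$

Hence $\rho\ge1$ on $E$, and $\mu=\int_E(\rho-1)\,dm\le K$.

*Step 1: a lower bound for $F(0)$.* Define

$$
G(z)=\int_E\frac{\varphi_n(\zeta)}{1-z\bar\zeta}\,dm(\zeta). \tag{C2}
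$$

This function is analytic in $\Omega$ and vanishes at infinity. By orthogonality, $G(z)=z^n/\kappa_n+O(z^{n+1})$ at zero. Its boundary values from inside and outside the circle are $G_{\rm in}=P_+(1_E\varphi_n)$ and $G_{\rm out}=-P_-(1_E\varphi_n)$. Therefore $Y=|G_{\rm in}|^2+|G_{\rm out}|^2$ satisfies

$$
\int_EY\,dm\le1. \tag{C3}
$$

It is continuous inside the arcs of $E$, and $Y\ge\frac12|\varphi_n|^2$ is bounded away from zero there.

The function $v=2\ln|G|+2n(g-\ln|z|)$ is subharmonic in $\Omega$, including at zero and infinity. Its boundary limits are at most $\ln Y$ at interior points of the arcs. Near the finitely many endpoints, $G$ grows at most logarithmically, so $v$ grows at most like an iterated logarithm. The Phragmén–Lindelöf principle therefore applies. Together with Jensen's inequality, it gives

$$
v(0)\le\int_E\rho\ln Y\,dm\le K+\ln\int_EY\,dm\le K .
$$

Since $v(0)=-2\ln\kappa_n+2ng(0)=-2\ln F(0)$, we obtain $F(0)\ge e^{-K/2}$.

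*Step 2: an upper bound in the gaps.* The function $\ln|\psi|-ng$ is subharmonic in $\Omega$ and equals $\ln|F|$ on $\mathbb T$. By the maximum principle and (C1),

$$
\int_{\mathbb T\setminus E}\ln^+|F|\,dm\le\int_E(\rho-1)\ln^+|\psi|\,dm .
$$

Because $\rho\ge1$, we have $\ln^+|\psi|\le\ln\rho+\big||\psi|-1\big|/\rho$ and $(1-1/\rho)^2\le\rho-1$. Cauchy–Schwarz and Lemma A.1 bound the right side by $K+\mu\le2K$.

*Step 3: conclusion.* Let $U$ be the outer function with $U(0)>0$ and modulus $1$ on $E$ and $\min(1,1/|F|)$ off $E$. Step 2 gives $U(0)\ge e^{-2K}$. Also $\|FU\|^2\le1+\mu$. Hence

$$
\|FU-1\|^2\le2+\mu-2e^{-5K/2}\le6K,\qquad \|U-1\|^2\le4K .
$$

On $E$ we have $|\psi-\bar b|=|F-1|=|FU-U|$, and off $E$ we have $|b|\le1$. Thus

$$
\|1_E\psi-\bar b\|^2\le(2+\sqrt6)^2K+\mu\le21K .
$$

Lemma A.1 now gives $\|\theta_n-b\|\le(1+\sqrt{21})\sqrt K\le6\sqrt K$. ∎

*Remark.* Small missing measure cannot replace small entropy. Fix $(E,n)$ and add to $E$ the set $\{z\in\mathbb T:|\arg z^N|\le\epsilon\}$. For small $\epsilon$, the moments of $1_E$, and hence $\theta_n$, change arbitrarily little, uniformly in $N$. The new Green function is $O(N^{-1}\ln(1/\epsilon))$ in the disc, so $b_{n,E}\to1$ as $N\to\infty$. Applied to a sequence from Theorem 3 with $b\not\equiv1$, this keeps the left side of (6) away from zero while $m(E)\to1$.

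## D. Proof of Theorem 3

We first record the formulas for one gap. Let $E_\alpha=\{e^{iu}:\alpha\le|u|\le\pi\}$ and $\gamma=\cos(\alpha/2)$. Put

$$
\Phi(z)=\frac{z+1+\sqrt{z^2-2z\cos\alpha+1}}{2\gamma},\qquad \Psi(z)=\frac z{\Phi(z)}, \tag{D1}
$$

where the root is analytic off $E_\alpha$ and asymptotic to $z$ at infinity. The function $\Phi$ maps the complement of $E_\alpha$ conformally onto the exterior of the disc. The function $\Psi$ maps it onto the disc, with $\Psi(0)=0$ and $\Psi'(0)=\gamma$. Thus $g=\ln|\Phi|$, and

$$
g(0)=-\ln\gamma\sim\frac{\alpha^2}8,\qquad
\rho(e^{iu})=\frac{|\sin(u/2)|}{\sqrt{\sin^2(u/2)-\sin^2(\alpha/2)}} . \tag{D2}
$$

In particular, the integrals of $\rho-1$ and $(\rho-1)^{3/2}$ over $E_\alpha$ are $O(\alpha)$.

For any finite union of arcs, $g(z)=g(1/\bar z)+\ln|z|$. The outward radial derivative of $g$, taken from inside the disc, is therefore $\frac12$ on the gaps and $\frac12(1-\rho)$ on $E$.

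Let $g_l$ and $\rho_l$ belong to the circle with only the $l$th gap removed, and put $\Sigma=\sum_lg_l$. Empty gaps are omitted. On the $l$th gap, the radial derivative of $\Sigma$ is

$$
\frac12\Big(1-\sum_{i\ne l}(\rho_i-1)\Big).
$$

By (D2), this lies between $\frac12(1-\eta)$ and $\frac12$, for some $\eta\to0$.

The functions $\Sigma-g$ and $g-\Sigma/(1-\eta)$ are harmonic in the disc and continuous on its closure. They vanish on $E$ and have nonpositive radial derivative on the gaps. By Hopf's lemma, neither has a positive maximum. Hence

$$
\Sigma\le g\le\frac{\Sigma}{1-\eta}\quad\text{in the disc}. \tag{D3}
$$

Comparing derivatives on $E$ gives $\rho-1\le(1-\eta)^{-1}\sum_l(\rho_l-1)$. Since $\rho\ln\rho\le C\big((\rho-1)+(\rho-1)^{3/2}\big)$, it follows that

$$
K(E)=O\Big(\sum_l\delta_l\Big). \tag{D4}
$$

In the disc, $g_l$ is the Poisson integral of a nonnegative function supported on the $l$th gap. Therefore, locally uniformly,

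$$
g_l(z)=(1+o(1))\,\frac{\delta_l^2}8\,\operatorname{Re}\frac{\zeta_l+z}{\zeta_l-z}.
$$

By (D3), $b_{n,E}$ converges to the function (7). By (D4) and Theorem 2, so does $\theta_n$.

Finally, let $b$ be zero-free, with $|b|\le1$ and $b(0)>0$. The Herglotz representation gives

$$
b(z)=\exp\Big(-\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta)\Big)
$$

for a finite nonnegative measure $\nu$. Approximate $\nu$ weakly by finite sums of point masses. Each resulting function has the form (7) and is a look-ahead function. A diagonal choice of $(E,n)$ then produces $b$. ∎

## E. Growth inside a single gap

The estimates of this section are known in substance [5,6,8]. We prove them with the uniformity that we need, using Widom's trial function [5].

**Lemma E.1.** *Let $E=E_\alpha$ and $k\ge1$, with $k\alpha^2\to0$, and put $c=k\alpha$. With an absolute constant $C$, the following eventually hold.*

*(a) $1\le\kappa_k^2\gamma^{2k+1}\le1+C/k$.*

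*(b) $\|p\|^2\le Ce^c(1+c)^{-1/2}\|p\|_E^2$ for every polynomial of degree at most $k$.*

*(c) If $c\to\infty$, then*

$$
\int_{\mathbb T\setminus E}|\psi_k-1|^2\,dm\sim Q_\alpha:=\frac{\alpha\,e^c}{2\sqrt{2\pi c}} .
$$

*Proof.* On the gap, write $z=e^{iu}$ and $d=\alpha-|u|$. Equation (D1) gives $\Psi=e^{iu/2-g}$ and $\cosh g=\cos(u/2)/\gamma$. Consequently, uniformly on the gap,

$$
g=\frac{1+O(\alpha^2)}2\sqrt{\alpha^2-u^2},\qquad
|\Psi'|=\frac{(1+o(1))\,\alpha}{2\sqrt{\alpha^2-u^2}} . \tag{E1}
$$

(a) The function $T=\Psi^k\sqrt{\Psi'}$ is analytic off $E$ and vanishes at infinity. Its singularities at the endpoints have order $\frac14$. Let $f=T_{\rm in}-T_{\rm out}$ be its jump across $\mathbb T$.

Then $f$ is supported on $E$, and $P_+f=T_{\rm in}=\gamma^{k+1/2}z^k+\cdots$. Hence $f\perp\mathcal P_k$ and

$$
\langle f,\varphi_k\rangle_E=\kappa_k\gamma^{k+1/2}.
$$

The map $\Psi$ sends the two sides of $E$ onto the circle. Therefore

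$$
\|f\|^2=\|T_{\rm in}\|^2+\|T_{\rm out}\|^2=1+2\int_{\mathbb T\setminus E}e^{-2kg}|\Psi'|\,dm\le1+\frac Ck .
$$

The last step follows from (E1) by substituting $u=\alpha\cos t$. Cauchy–Schwarz now gives the upper bound in (a).

Take $G$ from (C2), with $n=k$. The quotient $G/T$ is bounded and analytic off $E$. Harmonic measure at zero is $|\Psi'|\,dm$ on each side of $E$, so (C3) gives

$$
\big(\kappa_k\gamma^{k+1/2}\big)^{-2}=|(G/T)(0)|^2\le\int_EY\,dm\le1 .
$$

This is the lower bound. It also shows that $\langle f,\varphi_k\rangle_E\ge1$, so

$$
\|f-\varphi_k\|_E^2\le C/k . \tag{E2}
$$

(b) Apply Cauchy's formula to $p\,\Phi^{-k-1}$, which is analytic off $E$ and vanishes at infinity. With Cauchy–Schwarz, it gives

$$
|p(z)|^2\le C\,d^{-1}e^{2kg(z)}\|p\|_E^2
$$

on the gap. By (E1), the integral of $d^{-1}e^{2kg}$ over $d>1/(k+1)$ is at most

$$
Ce^c(1+c)^{-1/2}+Ce^{\sqrt3c/2}\ln(2+c).
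$$

The two terms come from $|u|\le\alpha/2$ and $|u|>\alpha/2$, and the second is bounded by a multiple of the first. Since $\|p\|_\infty^2\le(k+1)\|p\|^2$, the rest of the gap carries at most $\|p\|^2/\pi$. Absorbing this contribution proves (b).

(c) For $z$ in the gap, $(\varphi_k(\zeta)-\varphi_k(z))/(1-\bar z\zeta)$ is a polynomial in $\zeta$ of degree less than $k$. It is therefore orthogonal to $f$. Since $T$ is the Cauchy transform of $f$, we obtain

$$
\overline{\varphi_k(z)}\,T(z)=\int_E\frac{f\,\overline{\varphi_k}}{1-z\bar\zeta}\,dm . \tag{E3}
$$

By Lemma A.1 and (E2), both $\varphi_k/(1-\zeta)$ and $f/(1-\zeta)$ have norm $O(\alpha^{-1/2})$ on $E$. Also $|\varphi_k|$ is even in $u$, so

$$
\int_E\frac{|\varphi_k|^2}{1-\bar\zeta}\,dm=\frac12 .
$$

At $z=1$, the right side of (E3) is thus $\frac12+O(c^{-1/2})$, by (E2).

For other $z$ in the gap and $\zeta\in E$,

$$
\Big|\frac1{1-z\bar\zeta}-\frac1{1-\bar\zeta}\Big|\le\frac{C|u|\alpha}{d\,|1-\zeta|^2}.
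$$

It follows that

$$
|\psi_k(z)|^2=\frac{e^{2kg}}{|\Psi'|}\,\Big|\frac12+O\Big(c^{-1/2}+\frac{|u|}d\Big)\Big|^2 .
$$

Integrate over the set $d\ge\alpha/c^2$. The part with $|u|>\alpha/2$ contributes $O(\alpha c^4e^{\sqrt3c/2})=o(Q_\alpha)$. By (E1) and Laplace's method, the central part is asymptotic to

$$
\frac{e^c}2\int_{\mathbb R}e^{-cu^2/(2\alpha^2)}\,\frac{du}{2\pi}=Q_\alpha .
$$

Since $\alpha=o(Q_\alpha)$, the integral of $|\psi_k-1|^2$ over this set has the same asymptotics.

By (A1) and (a), $\|\psi_k-1\|_E^2=O(c\alpha)=o(Q_\alpha)$. The set $d<\alpha/c^2$ carries at most a fraction $O(1/c)$ of $\|\psi_k-1\|^2$, by the supremum bound used in (b). Its contribution is therefore also $o(Q_\alpha)$. ∎

## F. Proof of Theorem 5

Both gaps have half-width $\delta=2\arctan R^{-1/2}$. Thus $E=\{z:z^2\in E_{2\delta}\}$, and even and odd polynomials are orthogonal on $E$. It follows that $\psi_n(z)$ is the one-gap polynomial of index $\lfloor n/2\rfloor$, evaluated at $z^2$. Splitting into even and odd parts also shows that Lemma E.1(b) holds for $\mathcal P_n$ on $E$, with $c=n\delta$.

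We may take $\frac12<\beta<1$. The Sobolev space of order $\beta$ is a Banach algebra of functions with absolutely convergent Fourier series. It is preserved by $P_\pm$ and by composition with analytic functions. Hence it contains $D$, $1/D$, $Da$, $r$ and $h_*$. Their Fourier sums of degree $L$ converge uniformly, with $L^2$ error $O(L^{-\beta})$.

*Part (i).* Let $\Pi$ be the projection onto $\mathcal P_n$ in $L^2(m)$. Let $h^0$ be the truncated filter for complete data, and put $v=h^{(n)}-h^0$. Orthogonality gives $\Delta=\Delta_n^0+\|Dv\|^2$. Moreover,

$$
\|h^0-\Pi h_*\|_\infty\le\sqrt n\,\|h^0-\Pi h_*\|\le C\sqrt n\,\|h_*-\Pi h_*\|\to0,
$$

so $h^0\to h_*$ uniformly.

Let $e_\pm=n^{-1/2}\sum_{0\le j<n}(\pm z)^j$. Subtracting the two sets of normal equations, and using $n\delta\to0$, gives

$$
\Pi(w1_Ev)=-\Pi\big(w1_{\mathbb T\setminus E}(a-h^0)\big)
=-\frac{\delta\sqrt n}\pi\Big(\sum_\pm(\bar Dr)(\pm1)\,e_\pm+o(1)\Big)
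$$

in $L^2$. On $\mathcal P_n$, the operator on the left is within $O(n\delta)$ of the uniformly positive operator $\Pi w$.

The vectors $e_\pm$ are asymptotically orthonormal. By Fejér's theorem, $Fe_\pm=F(\pm1)e_\pm+o(1)$ in $L^2$ for every continuous $F$. Applying this to $w$ and then to $D$ gives

$$
Dv=-\frac{\delta\sqrt n}\pi\Big(\sum_\pm r(\pm1)\,e_\pm+o(1)\Big).
$$

Since $\delta^2\sim4/R$, this proves (i).

*Part (ii).* Put

$$
c=n\delta,\qquad Q=\frac{\delta e^c}{2\sqrt{2\pi c}}\sim\frac{e^{2n/\sqrt R}}{2\sqrt{\pi n}\,R^{1/4}} .
$$

Here $c\to\infty$, $c\delta\to0$ and $c\delta=o(Q)$. Choose $L$ with $L\delta\to0$ and $L^{2\beta}\delta\to\infty$. In Lemma A.2, take $A,q,\tilde q$ to be the Fourier sums of degree $L$ of $Da$, $1/D$, $D$.

By (A1) and Lemma E.1(a),

$$
\|\psi^+-\psi^-\|_E^2=O(L\delta^2+1/n)=o(\delta),\qquad
\|\psi^--1\|_E^2=\|\theta_{n-L}-1\|^2=O(c\delta). \tag{F1}
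$$

In particular, $\|\tilde r-r\|=o(\sqrt Q)$.

We claim that $\tilde r\to r$ uniformly. Let $b=b_{n-L,E}$. Theorem 2 and (D4) give $\|\theta_{n-L}-b\|=O(\sqrt\delta)$. The function $\tilde r-P_-(Ab)$ has at most $L$ Fourier terms, so its supremum is $O(\sqrt{L\delta})=o(1)$.

By (F1), $b\to1$ in $L^2$, so $P_-(Ab)\to r$ in $L^2$. Because $b$ is analytic and $|b|\le1$, the coefficients of $Ab$ with index below $-j$ have $\ell^2$ norm no larger than those of $A$. That norm is $O(j^{-\beta})$. Summing over dyadic blocks bounds their $\ell^1$ norm by $O(j^{1/2-\beta})$, uniformly. This proves the claim.

Every term in (A2) is now $o(\sqrt\delta)$. Hence $\|h^{(n)}-p\|_E=o(\sqrt\delta)$, and Lemma E.1(b) gives

$$
\|h^{(n)}-p\|=o(\sqrt Q).
$$

It remains to evaluate the error of $p$. By (2),

$$
D(p-h_*)=(DqA-Da)+(r-Dq\,\tilde r)-Dq\,\tilde r\,(\psi^--1).
$$

The first two terms have norm $o(\sqrt Q)$, and $Dq\,\tilde r\to r$ uniformly.

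The measure $Q^{-1}|\psi^--1|^2dm$ has mass $o(1)$ on $E$, by (F1). Since $L\delta\to0$, Lemma E.1(c) gives it total mass $2+o(1)$ on the two gaps. The symmetry $z\mapsto-z$ divides this mass equally between them. The gaps shrink to $\pm1$, so $\Delta=(\Lambda+o(1))Q$.

*Part (iii).* For finite $\xi$, substitute $n=n_c+(\xi+o(1))\sqrt R$ in (8). The function $e^c/\sqrt c$ increases for $c>\frac12$. Thus (8) also settles $\xi=\pm\infty$ throughout the range of (ii). After passing to subsequences, two cases remain.

First suppose that $n=O(\sqrt R)$. Theorem 4 gives $\|h^{(n)}-\Pi h_*\|_E\to0$. Lemma E.1(b), with $c$ bounded, extends this convergence to the whole circle. Hence $\Delta\to0$.

Now suppose that $n/(2R)\to\tau\in(0,\infty]$, and that $\Delta$ is bounded along a subsequence. Then $h^{(n)}$ has a weak limit point in $H^2$, which must equal the limit $h_b$ from Theorem 4. If $\tau=\infty$, then $a$ is causal and $r=0$, contrary to $\Lambda>0$.

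If $\tau$ is finite, then $h_b$ is causal and is optimal in the larger space $\bar bH^2$. Hence $h_b=h_*$. Equations (2) and (4) give

$$
\bar r=b\,\overline{P_-(bDa)} .
$$

The function $\bar r$ extends analytically to the disc and continuously to its closure. The last factor belongs to $H^2$ and has bounded boundary values, so it is bounded in the disc. By (7), $b$ tends to zero radially at both $1$ and $-1$. Thus $r(\pm1)=0$, again contrary to $\Lambda>0$. Therefore $\Delta\to\infty$. ∎
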